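# Rigidity and Instability of Minimal Solutions in Set Optimization under the Minkowski Difference Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karuna and Lalitha proved stability theorems for set optimization under the Minkowski difference order by assuming continuity in an order topology $\tau$. We determine how far this assumption can be relaxed when stability is required for all compact feasible sets and all linear tilts of the objective. Let $F$ be a Hausdorff continuous compact-valued map on a convex set $D$ of dimension at least two. Then $F$ is $\tau$-continuous exactly when its values are translates of one set. For every other such $F$, the worst-case distance $J(F)$ from a limit of perturbed weak efficient solutions to the weak efficient set satisfies $\frac13\min\{r(F),g(D)\}\leqslant J(F)\leqslant r(F)$. Here $r(F)$ is the supremum of the distances at which one value of $F$ contains a translate of another, and $g(D)>0$ is a width of $D$. For finite-dimensional compact domains the lower bound is optimal up to the factor 3, and we find the exact optimal bound when the domain is planar or a ball. If $r(F)>0$, upper convergence already fails on unions of two segments, and for polyhedral maps it fails on segments. We also characterize the stable objectives under a compactness condition with no continuity assumption, and the stable continuous parametric objectives over a connected parameter set.

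**Keywords** Set optimization · Minkowski difference · Order topology · Painlevé–Kuratowski convergence · Upper semicontinuity · Lower bound

**Mathematical Subject Classification** 49J53 · 90C31 · 54F05

## 1 Introduction

A stability theorem in set optimization says that solutions of perturbed problems stay close to solutions of the original problem. Such theorems are stated either as convergence of solution sets (see [1]) or as semicontinuity of solution set maps (see [2]). Their scope depends on the topology in which the values of the objective are required to vary.

Geoffroy [3] proposed to generate this topology from the open intervals of a strict set relation, and Zhang and Huang [4] applied his topology to parametric problems. Karuna and Lalitha [5] carried the construction over to the relations $\preceq^m$ and $\prec^m$, which Karaman et al. [6] defined through the Minkowski difference. With the resulting topology $\tau$, they obtained upper and lower stability of solution sets with no convexity assumption. Other sufficient conditions for stability under Minkowski difference orders are due to Preechasilp and Wangkeeree [7], Ansari et al. [8] and Meng [9]. We ask the converse question: can $\tau$-continuity be replaced by anything weaker, and how much stability is lost without it?

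Adding a linear term to the objective preserves $\tau$-continuity. It also preserves the natural substitutes, such as Hausdorff continuity, Lipschitz continuity, convexity and polyhedrality. A theorem based on any of these hypotheses therefore applies to all linear tilts of the objective at once. We study stability in this sense, on a convex domain $D$ of dimension at least two.

We first observe that $\tau$ is rigid: the values of a $\tau$-continuous bounded-valued map on $D$ are translates of one set, so the problem is a vector optimization problem. Our main result concerns every other Hausdorff continuous compact-valued map $F$. Let $J(F)$ be the supremum, over tilts and convergent sequences of compact feasible sets, of the distance from a limit of weak efficient solutions to the weak efficient set of the limit problem. We prove that

$$\tfrac13\min\{r(F),g(D)\}\leqslant J(F)\leqslant r(F).$$

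Here $r(F)$ is the supremum of $\|x-y\|$ over the pairs for which $F(x)$ contains a translate of $F(y)$, and $g(D)>0$ depends only on $D$. The upper bound is trivial, since every feasible point lies within $r(F)$ of a solution. When $D$ is the whole space, this trivial bound is the exact value. In particular, a map that is uniformly close to a $\tau$-continuous map need not be approximately stable. We also determine the best possible lower bound for compact planar domains and finite-dimensional balls.

It follows that a continuous compact-valued objective is upper stable in this sense only if it is $\tau$-continuous or $r(F)=0$. In the second case every feasible point is a solution. We show that this dichotomy survives when the feasible sets are restricted to unions of two segments, or to segments when $F$ is polyhedral. If lower stability is required as well, continuity can be replaced by a compactness condition, which is local boundedness when the image space is finite-dimensional.

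The closest ideas come from preference theory. Walker [10] showed that an open strict preference gives upper semicontinuous choices. Eilenberg [11] related orderability of a connected space to disconnectedness of its square without the diagonal, and Schmeidler [12] showed that continuity can force a preference on a connected space to be complete or trivial. Gorno and Rivello [13] discuss the resulting obstruction to maximum theorems for incomplete preferences. Under additional hypotheses, they characterize the preservation of maximal and minimal elements under limits. The results in [11–13] are qualitative and concern the asymmetric part of a preorder, whereas $\prec^m$ is in general smaller than the asymmetric part of $\preceq^m$. We apply Eilenberg's connectedness idea to a different relation, containment up to translation, and make it quantitative. We know of no earlier lower bound of this kind in set optimization.

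Section 2 describes $\tau$-convergence and collects the tools. Section 3 contains the lower bounds and the matching examples. Connected feasible sets are treated in Sect. 4. The converse theorems are proved in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $X$ and $Y\neq\{0\}$ are real normed spaces, and $K\subseteq Y$ is a closed convex pointed cone with nonempty interior. The set $D\subseteq X$ is convex and is not contained in a line. We write $H$ for the Hausdorff distance and $\mathcal C(D)$ for the space of nonempty compact subsets of $D$ with the metric $H$. All set-valued maps have nonempty bounded values. A compact-valued map is called *continuous* if it is continuous for $H$.

Fix $e\in\operatorname{int}K$ such that $e+v\in K$ whenever $\|v\|\leqslant1$, and put $\xi(v):=\inf\{t\in\mathbb R: te-v\in K\}$. This Gerstewitz function is sublinear and satisfies (see [14])

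$$|\xi(v)|\leqslant\|v\|,\qquad \xi(v)\leqslant t\iff te-v\in K,\qquad \xi(v)<t\iff te-v\in\operatorname{int}K .$$

Since $K$ is pointed, $\|v\|_e:=\max\{\xi(v),\xi(-v)\}$ is a norm, and $\|v\|_e\leqslant\|v\|$.

For nonempty $A,B\subseteq Y$, let $A\dot-B:=\{v\in Y:v+B\subseteq A\}$. We say that $B$ *fits in* $A$ if $A\dot-B\neq\emptyset$. The relations of [6] are

$$A\preceq^mB\iff(A\dot-B)\cap(-K)\ne\emptyset,\qquad A\prec^mB\iff(A\dot-B)\cap(-\operatorname{int}K)\ne\emptyset .$$

On bounded sets, $\preceq^m$ is a partial order [6, Corollary 2]. The first part of the next lemma is a standard cancellation argument. It shows that $\prec^m$ is irreflexive on bounded sets.

**Lemma 1** *Let $A,B\subseteq Y$ be nonempty and bounded.*

(i) *If $v\in A\dot-B$, then $\|v\|\leqslant H(A,B)$. In particular, $A\dot-A=\{0\}$ and $H(A+v,A)=\|v\|$ for all $v\in Y$.*

(ii) *If each of $A$ and $B$ fits in the other, then they are translates.*

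(iii) *Suppose that $A,B$ are compact, $H(A_n,A)\to0$, $H(B_n,B)\to0$ and $v_n\in A_n\dot-B_n$. Then a subsequence of $(v_n)$ converges to a point of $A\dot-B$. Hence fitting and $\preceq^m$ are closed relations on compact sets.*

**Proof** (i) Take $\psi\in Y^*$ with $\|\psi\|=1$ and $\psi(v)=\|v\|$. Then $\|v\|+\sup\psi(B)\leqslant\sup\psi(A)\leqslant\sup\psi(B)+H(A,B)$.

(ii) If $v+B\subseteq A$ and $v'+A\subseteq B$, then $v+v'\in A\dot-A$. Thus $v'=-v$ and $A=B+v$.

(iii) Fix $b\in B$ and choose $b_n\in B_n$ with $b_n\to b$. Since $\operatorname{dist}(v_n+b_n,A)\to0$ and $A$ is compact, a subsequence of $(v_n)$ converges to some $v$. Approximating an arbitrary point of $B$ in the same way gives $v+B\subseteq A$. ∎

The topology $\tau$ of [5] is generated by the intervals $(A;B):=\{C:A\prec^mC\prec^mB\}$ of nonempty subsets of $Y$. A map $F:D\rightrightarrows Y$ is *$\tau$-continuous* if $x_n\to x$ in $D$ implies $F(x_n)\xrightarrow{\tau}F(x)$. We call $F$ *rigid* if all its values are translates of one set.

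**Lemma 2** (i) *Let $A$ be nonempty and bounded. Then $A_n\xrightarrow{\tau}A$ if and only if $A_n=A+v_n$ for large $n$, where $\|v_n\|_e\to0$.*

(ii) *A map $F:D\rightrightarrows Y$ is $\tau$-continuous if and only if $F(x)=A+f(x)$ for a set $A$ and a continuous map $f:D\to(Y,\|\cdot\|_e)$.*

(iii) *A continuous compact-valued map on $D$ is $\tau$-continuous if and only if it is rigid.*

**Proof** (i) For $\varepsilon>0$, let $C$ belong to the neighborhood $(A-\varepsilon e;A+\varepsilon e)$ of $A$. Then $C$ fits in $A$, so it is bounded, and $A$ fits in $C$. By Lemma 1, $C=A+v$ with $\varepsilon e\pm v\in\operatorname{int}K$, that is, $\|v\|_e<\varepsilon$. This proves necessity.

Conversely, let $A\in(W;W')$. Then $A-k\subseteq W$ and $W'-k'\subseteq A$ for some $k,k'\in\operatorname{int}K$. If $\|v\|_e$ is small, sublinearity of $\xi$ gives $k+v,\,k'-v\in\operatorname{int}K$. Hence $A+v\in(W;W')$.

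(ii) By (i), the translation class of the values of a $\tau$-continuous map is locally constant. It is constant because $D$ is connected. The rest follows from (i).

(iii) If $F=A+f$, then $\|f(x)-f(y)\|_e\leqslant H(F(x),F(y))$ by Lemma 1(i). Now apply (ii). ∎

Since $(A+p)\dot-(A+q)=\{p-q\}$, a rigid map $A+f$ orders the points of $D$ exactly as the vector function $f$ does. Reductions of this type for other set relations were studied by Eichfelder and Gerlach [15].

***Remark* 1** We work in the given space, because rigidity shows that the image space statements [5, Theorems 15 and 16] need an additional hypothesis. Take $Y=\mathbb R$, $K=\mathbb R_+$, parameters $u\in[0,1]$ and feasible set $\{0,1\}$. Put $F(0,u)=F(1,0)=\{0\}$, and $F(1,u)=[-1,u-1]$ for $u>0$. By Lemma 2(i), the only $\tau$-limit of values along parameters tending to $0$ is $\{0\}$. All hypotheses of those theorems therefore hold at $\bar u=0$. For $u>0$, however, the only minimal or weak minimal value is $[-1,u-1]$. It lies outside the $\tau$-neighborhood $(\{-1\};\{1\})$ of $\{0\}$, so both conclusions fail.

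For $F:D\rightrightarrows Y$ and $S\in\mathcal C(D)$, consider the problem

$$\text{(P)}\qquad \operatorname{Min}F(x)\quad\text{s.t. }x\in S.$$

**Definition 1** [5, 6] A point $y\in S$ is

(a) *weak efficient* if no $x\in S$ satisfies $F(x)\prec^mF(y)$;

(b) *efficient* if $x\in S$ and $F(x)\preceq^mF(y)$ imply $F(x)=F(y)$;

(c) *strict efficient* if $x\in S$ and $F(x)\preceq^mF(y)$ imply $x=y$.

The corresponding sets satisfy $\operatorname{SEff}(F,S)\subseteq\operatorname{Eff}(F,S)\subseteq\operatorname{WEff}(F,S)$. Let $\operatorname{Li}$ and $\operatorname{Ls}$ denote the lower and upper Painlevé–Kuratowski limits. For a fixed objective and $S_n\to S$ in $\mathcal C(D)$, the conclusions of [5, Theorem 6] are

$$\operatorname{SEff}(F,S)\subseteq\operatorname{Li}\operatorname{Eff}(F,S_n),\tag{L}$$

$$\operatorname{Ls}\operatorname{WEff}(F,S_n)\subseteq\operatorname{WEff}(F,S).\tag{U}$$

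The next proposition records what ordinary continuity gives. Part (ii) uses the argument of [5, Theorem 5], and part (iii) uses that of Walker [10].

**Proposition 1** *Let $U$ be a subset of a normed space, let $F:D\times U\rightrightarrows Y$ be continuous and compact-valued, and put $F_u:=F(\cdot,u)$. Let $(u_n,S_n)\to(u,S)$ in $U\times\mathcal C(D)$.*

(i) *For every $y\in S$ there is $x\in\operatorname{Eff}(F_u,S)$ with $F_u(x)\preceq^mF_u(y)$.*

(ii) $\operatorname{SEff}(F_u,S)\subseteq\operatorname{Li}\operatorname{Eff}(F_{u_n},S_n)$.

(iii) *If $\{(x,y,u'):F_{u'}(x)\prec^mF_{u'}(y)\}$ is open in $D\times D\times U$, then $\operatorname{Ls}\operatorname{WEff}(F_{u_n},S_n)\subseteq\operatorname{WEff}(F_u,S)$.*

**Proof** (i) By Lemma 1(iii), the sets $\{x\in S:F_u(x)\preceq^mF_u(z)\}$, $z\in S$, are nonempty and compact. Every chain of values on $S$ therefore has a lower bound among these values, and Zorn's lemma applies.

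(ii) Let $y\in\operatorname{SEff}(F_u,S)$ and choose $y_n\in S_n$ with $y_n\to y$. By (i), there are $x_n\in\operatorname{Eff}(F_{u_n},S_n)$ with $F_{u_n}(x_n)\preceq^mF_{u_n}(y_n)$. Each subsequence of $(x_n)$ has a cluster point $x\in S$. Lemma 1(iii) gives $F_u(x)\preceq^mF_u(y)$, so $x=y$. Hence $x_n\to y$.

(iii) A point $y$ of the upper limit lies in $S$. Suppose that $F_u(x)\prec^mF_u(y)$ with $x\in S$, and choose $x_n\in S_n$ with $x_n\to x$. Then $F_{u_n}(x_n)\prec^mF_{u_n}(y')$ for all large $n$ and all $y'$ in a fixed neighborhood of $y$. This is a contradiction. ∎

Thus, for continuous compact-valued maps, (L) needs neither $\tau$ nor a domination hypothesis. Only (U) is in question.

For $\ell\in X^*$, the *tilt* of $F$ by $\ell$ is $F^\ell(x):=F(x)+\ell(x)e$. Put

$$E:=\{(x,y)\in D\times D:F(y)\text{ fits in }F(x)\},\qquad I(x,y):=\inf\xi\big(F(x)\dot-F(y)\big).$$

The relation $E$ is reflexive and transitive, and tilting does not change it. It is closed in $D\times D$ if $F$ is continuous and compact-valued. The number $I(x,y)$ is the scalarization $I_e^m(F(x),F(y))$ used in [5, 6]. It equals $+\infty$ off $E$, and $|I(x,y)|\leqslant H(F(x),F(y))$ on $E$. Since $F^\ell(x)\dot-F^\ell(y)=(F(x)\dot-F(y))-\ell(y-x)e$, we have

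$$\begin{aligned}F^\ell(x)\prec^mF^\ell(y)&\iff I(x,y)<\ell(y-x),\\ F^\ell(x)\preceq^mF^\ell(y)&\ \Longrightarrow\ I(x,y)\leqslant\ell(y-x).\end{aligned}\tag{1}$$

We measure the domain by three constants with values in $[0,\infty]$:

$$\begin{aligned}
g(D)&:=\inf_{\varphi\in X^*}\sup\{\|v\|:v\in D-D,\ \varphi(v)=0\},\\
w(D)&:=\sup\{t\geqslant0:\text{ every }v\in\operatorname{span}(D-D)\text{ with }\|v\|<t\text{ lies in }D-D\},\\
R(D)&:=\inf_{c\in D}\sup_{x\in D}\|x-c\|.
\end{aligned}$$

For a Euclidean convex body, $w(D)$ is the minimal width and $R(D)$ is the circumradius. We always have $g(D)>0$, because $D-D$ contains a two-dimensional disc centred at $0$. If $\dim D=2$, then $g(D)=w(D)$, since both are the infimum of the radial function of $D-D$ in its span.

For $\delta\geqslant0$, let $P_\delta:=\{(x,y)\in D\times D:\|x-y\|>\delta\}$. The following elementary lemma moves a chord inside $D$ while keeping it long. See Janzer [16] for related questions on turning segments in convex sets.

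**Lemma 3** *Two pairs $(x,y),(x',y')\in P_\delta$ lie in the same component of $P_\delta$ if $x-y$ and $x'-y'$ are joined by a polygonal line in $\{v\in D-D:\|v\|>\delta\}$. In particular, $P_\delta$ is connected if $\delta=0$ or $\delta<w(D)$.*

**Proof** Write the vertices of the line as $x_i-y_i$ with $x_i,y_i\in D$, using the given pairs at the ends. The polygonal line with vertices $(x_i,y_i)$ lies in $P_\delta$.

Two independent vectors of $D-D$ are joined by a segment missing $0$, and two nonzero dependent vectors are joined through a third vector. This settles $\delta=0$.

If $\delta<w(D)$, the shell $\{v\in\operatorname{span}(D-D):\delta<\|v\|<w(D)\}$ lies in $D-D$. It is open in the span and connected, hence polygonally connected. Every $v\in D-D$ with $\|v\|>\delta$ is joined to it by a radial segment on which the norm exceeds $\delta$. ∎

## 3 Lower Bounds for the Instability of Solution Sets

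We now measure the failure of (U). The objective stays fixed along each sequence of problems, and only the feasible set moves. The lower bounds therefore also apply to schemes that, like the one in [5], allow both to move.

**Definition 2** The *range of comparability* of $F:D\rightrightarrows Y$ is

$$r(F):=\sup\{\|x-y\|:(x,y)\in E\}.$$

If $F$ is continuous and compact-valued, its *jump* is

$$J(F):=\sup\operatorname{dist}\big(y,\operatorname{WEff}(F^\ell,S)\big).$$

This supremum is over all $\ell\in X^*$, all sequences $S_n\to S$ in $\mathcal C(D)$ and all $y\in\operatorname{Ls}\operatorname{WEff}(F^\ell,S_n)$.

If $r(F)=0$, all three solution sets equal $S$ for every tilt. If $F=A+f$ is continuous, compact-valued and rigid, then $I(x,y)=\xi(f(x)-f(y))$ is continuous. In that case $J(F)=0$ by (1) and Proposition 1(iii).

**Lemma 4** *Let $F$ be continuous and compact-valued, and let $J(F)\leqslant\delta<\infty$. Then $E\cap P_\delta$ is open and closed in $P_\delta$.*

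**Proof** Only openness needs proof. Suppose that $(x_n,y_n)\notin E$ and $(x_n,y_n)\to(x,y)\in E\cap P_\delta$. Choose $\ell$ with $\ell(y-x)>I(x,y)$, and put $S_n=\{x_n,y_n\}$ and $S=\{x,y\}$. By (1), $y_n\in\operatorname{WEff}(F^\ell,S_n)$, whereas $\operatorname{WEff}(F^\ell,S)=\{x\}$. Hence $J(F)\geqslant\|x-y\|>\delta$, a contradiction. ∎

The idea of the main theorem is to turn a long chord belonging to $E$ until its ends are exchanged. The two end values must then be translates, and this property spreads over $D$.

**Theorem 1** *Let $F:D\rightrightarrows Y$ be continuous and compact-valued, but not $\tau$-continuous.*

(i) *We have $\frac13\min\{r(F),g(D)\}\leqslant J(F)\leqslant r(F)$. If $X$ is an inner product space, $\frac13$ may be replaced by $\frac12$.*

(ii) *We have $J(F)\geqslant\min\{r(F),w(D),R(D)\}$. In particular, $J(F)=r(F)$ if $D=X$.*

**Proof** By Lemma 2(iii), $F$ is not rigid.

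(i) By Proposition 1(i), for each $y\in S$ there is $x\in\operatorname{WEff}(F^\ell,S)$ with $(x,y)\in E$. This gives $J(F)\leqslant r(F)$.

Suppose that $J(F)<\delta<\frac13\min\{r(F),g(D)\}$. Choose $(x,y)\in E$ such that $v:=x-y$ has norm greater than $3\delta$. Take $\varphi\in X^*$ with $\|\varphi\|=1$ and $\varphi(v)=\|v\|$. By the definition of $g(D)$, there is $p\in D-D$ with $\varphi(p)=0$ and $\|p\|>3\delta$.

Let $q=\pm(1-t)v+tp$ with $0\leqslant t\leqslant1$. Then

$$(1-t)\|v\|=|\varphi(q)|\leqslant\|q\|,\qquad t\|p\|\leqslant\|q\|+(1-t)\|v\|\leqslant2\|q\|.$$

Adding these inequalities gives $\|q\|>\delta$.

In an inner product space, assume only that $J(F)<\delta<\frac12\min\{r(F),g(D)\}$, and choose $v$ and $p$ in the same way with norms greater than $2\delta$. Now $p\perp v$, so $\|q\|^2=(1-t)^2\|v\|^2+t^2\|p\|^2>2\delta^2$.

In both cases $\|x-y\|>2\delta$, and the norm exceeds $\delta$ on the polygonal line through $v,p,-v$. Lemmas 3 and 4 give $(y,x)\in E$. By Lemma 1, the set

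$$T:=\{z\in D:F(z)\text{ is a translate of }F(x)\}$$

contains $x$ and $y$ and is closed in $D$.

Let $z\in T$. Some $a\in\{x,y\}$ satisfies $\|z-a\|>\delta$, so both $(z,a)$ and $(a,z)$ lie in the open set $E\cap P_\delta$. By Lemma 1(ii), all points of $D$ near $z$ belong to $T$. Thus $T$ is also open, and $T=D$. This contradicts the fact that $F$ is not rigid.

(ii) Suppose that $J(F)<\delta<\min\{r(F),w(D),R(D)\}$. The set $P_\delta$ is connected by Lemma 3, and it meets $E$. Hence $P_\delta\subseteq E$ by Lemma 4. Since $P_\delta$ is symmetric, $F(x)$ and $F(y)$ are translates whenever $\|x-y\|>\delta$.

As $\delta<R(D)$, each $z\in D$ has a point $a\in D$ with $\|z-a\|>\delta$. All values of $F$ near $z$ are then translates of $F(a)$. Connectedness of $D$ makes $F$ rigid, a contradiction. Finally, $w(X)=R(X)=\infty$. ∎

***Remark* 2** Suppose that the values of a continuous map $F$ are compact intervals in $\mathbb R$, or closed balls in $\mathbb R^d$, of nonconstant size. Then $r(F)=\operatorname{diam}D$. If $D$ is the unit ball of $X$, it follows that $J(F)\geqslant1$, however slightly the size varies.

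***Remark* 3** For compact-valued maps, [5, Theorem 9(i)] identifies $\operatorname{WEff}(F,S)$ with $\bigcup_{y\in S}\operatorname{argmin}_{S}I(\cdot,y)$. Theorem 1 therefore also limits extensions of the scalarized convergence results [5, Theorems 10 and 11].

To show that the bounds are sharp, we use segment-valued maps. For a continuous function $\rho:D\to[0,\infty)$, put $F_\rho(x):=\{te:0\leqslant t\leqslant\rho(x)\}$.

**Lemma 5** *Let $\rho$ be nonconstant, and let $N$ be the set of points at which it is not locally constant. Then $F_\rho$ is continuous and not $\tau$-continuous, $r(F_\rho)=\operatorname{diam}D$, and*

$$J(F_\rho)\leqslant\sup\{\|x-y\|:x\in N,\ y\in D,\ \rho(x)=\rho(y)\}.$$

**Proof** Clearly $F_\rho$ is continuous and not rigid. We have $I(x,y)=0$ if $\rho(x)\geqslant\rho(y)$, and $I(x,y)=+\infty$ otherwise. Thus $r(F_\rho)=\operatorname{diam}D$, and (1) gives

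$$F_\rho^\ell(x)\prec^mF^\ell_\rho(y)\iff\rho(x)\geqslant\rho(y)\text{ and }\ell(x)<\ell(y).\tag{2}$$

Let $S_n\to S$, and let $y\in\operatorname{Ls}\operatorname{WEff}(F^\ell_\rho,S_n)\setminus\operatorname{WEff}(F^\ell_\rho,S)$. Let $x$ minimize $\ell$ on $\{z\in S:\rho(z)\geqslant\rho(y)\}$. Then $x\in\operatorname{WEff}(F^\ell_\rho,S)$ and $\ell(x)<\ell(y)$.

If $\rho(x)>\rho(y)$, or if neither point is in $N$, the right side of (2) holds for all pairs near $(x,y)$. Since $x\in\operatorname{Li}S_n$, this contradicts the choice of $y$. Hence $\rho(x)=\rho(y)$, and one of the two points is in $N$. ∎

For $0<t\leqslant\operatorname{diam}D$, let $j_D(t)$ be the infimum of $J(F)$ over all continuous compact-valued maps $F:D\rightrightarrows Y$ that are not $\tau$-continuous and satisfy $r(F)\geqslant t$.

**Theorem 2** (i) *For every $\varepsilon>0$ there is a continuous segment-valued map $F$ on $D$ that is not $\tau$-continuous and satisfies $r(F)=\operatorname{diam}D$ and $J(F)\leqslant\min\{g(D),R(D)\}+\varepsilon$.*

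(ii) *If $D$ is compact and finite-dimensional, then*

$$\tfrac13\min\{t,g(D)\}\leqslant j_D(t)\leqslant\min\{t,g(D),R(D)\}.$$

(iii) *If, in addition, $\dim D=2$ or $R(D)\leqslant w(D)$, then*

$$j_D(t)=\min\{t,w(D),R(D)\}.$$

**Proof** (i) A functional that is constant on $D$ contributes the largest possible value, $\operatorname{diam}D$, to the infimum defining $g(D)$. We can therefore choose $\varphi$, nonconstant on $D$, whose level sets in $D$ have diameter at most $g(D)+\varepsilon$. Lemma 5 with $\rho=\exp\varphi$ gives $J(F_\rho)\leqslant g(D)+\varepsilon$.

If $R(D)<\infty$, choose $c\in D$ with $\sup_{x\in D}\|x-c\|\leqslant R(D)+\varepsilon/2$. Put $\rho(x)=\max\{0,\varepsilon/2-\|x-c\|\}$. Then $N$ lies within distance $\varepsilon/2$ of $c$, and Lemma 5 gives $J(F_\rho)\leqslant R(D)+\varepsilon$. One of these two maps has the required property.

(ii) By (i) and Theorem 1(i), it suffices to find a continuous compact-valued map that is not rigid and has $r(F)=t$. Choose $a,b\in D$ with $\|a-b\|=t$. Let $\varphi_1,\dots,\varphi_d\in X^*$ separate the points of $D$, and let $\varphi_0\equiv1$. Put

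$$h_i(x):=\eta\,\|x-a\|\,\|x-b\|\,\varphi_i(x),\qquad 0\leqslant i\leqslant d,$$

where $\eta>0$ is so small that $|h_i|\leqslant1$ on $D$. Distinct points $x,y$ satisfy $h_i(x)=h_i(y)$ for all $i$ exactly when $\{x,y\}=\{a,b\}$. Define

$$F(x):=\{0,(3d+6)e\}\cup\{(3i+3+h_i(x))e:0\leqslant i\leqslant d\}.\tag{3}$$

All values lie on one line and have the same two extreme points. Hence $v+F(y)\subseteq F(x)$ forces $v=0$, and then $h_i(x)=h_i(y)$ for all $i$. So $E$ consists of the diagonal, $(a,b)$ and $(b,a)$, as required.

(iii) Combine (ii) with Theorem 1(ii), recalling that $g(D)=w(D)$ in dimension two. ∎

Every ball satisfies $R(D)\leqslant w(D)$. For the Euclidean unit ball, $g(D)=2$ and $j_D(2)=1$. The constant $\frac12$ in Theorem 1(i) is therefore best possible.

For Lipschitz maps, tilts of bounded size suffice.

**Corollary 1** *In Theorem 1, suppose also that $H(F(x),F(y))\leqslant L\|x-y\|$ on $D$, and fix $\lambda>L$. All conclusions remain true if only tilts with $\|\ell\|\leqslant\lambda$ are allowed in the definition of $J(F)$.*

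**Proof** A tilt is chosen only in Lemma 4. There we may take $\|\ell\|=\lambda$ and $\ell(y-x)=\lambda\|y-x\|$, because $I(x,y)\leqslant L\|x-y\|$ on $E$. ∎

The next example shows that $\lambda=L$ is not enough. In particular, tilts cannot be omitted from Theorem 1.

***Example* 1** Let $X=\mathbb R^2$ with the sum norm and $Y=\mathbb R^2$ with the maximum norm. Take $K=\mathbb R^2_+$, $e=(1,1)$, $D=[0,1]^2$ and

$$F(x)=(x_1,-x_1)+x_2[-1,1]^2 .$$

Here $L=1$, $r(F)=2$ and $w(D)=R(D)=1$. With $h=x-y$, formula (1) becomes

$$F^\ell(x)\prec^mF^\ell(y)\iff h_2\geqslant0\text{ and }|h_1|-h_2+\ell(h)<0.$$

If $\|\ell\|\leqslant1$, the second inequality excludes $h_2=0$. The relation is then open, and (U) holds. Thus the jump is $0$ for tilts of norm at most $1$. By Corollary 1, it is at least $1$ for tilts of norm at most $\lambda$, for every $\lambda>1$.

## 4 Instability on Connected Feasible Sets

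Lemma 4 uses feasible sets with two points. We now show that the failure of (U) is not caused by disconnected feasible sets. We call $F$ *polyhedral* if $X$ and $Y$ are finite-dimensional and the graph of $F$ is a finite union of convex polyhedra.

**Theorem 3** *Suppose that*

(a) *$F:D\rightrightarrows Y$ is continuous and compact-valued;*

(b) *$F$ is not $\tau$-continuous;*

(c) *$r(F)>0$.*

*Then there are sets $S_n\to S$ in $\mathcal C(D)$, each a union of two segments with a common endpoint, and points $y_n\to y$ such that*

(i) *$y_n\in\operatorname{SEff}(F^\ell,S_n)$ for all $n$ and all $\ell\in X^*$;*

(ii) *$y\notin\operatorname{WEff}(F^\ell,S)$ for all $\ell$ in an open half-space of $X^*$.*

*If $F$ is polyhedral, then $S_n$ and $S$ can be taken to be segments.*

**Proof** Put $E(y):=\{x\in D:(x,y)\in E\}$. This set is closed in $D$ and contains $y$. By transitivity, $y\in E(b)$ implies $E(y)\subseteq E(b)$. It suffices to construct $S_n\to S$ and $y_n\to y$ such that

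$$S_n\cap E(y_n)=\{y_n\},\qquad S\cap E(y)\text{ contains a point }x\neq y.\tag{4}$$

Indeed, (1) then gives (i), and it gives (ii) for the half-space $\{\ell:\ell(y-x)>I(x,y)\}$.

Let $G:=\{y\in D:E(y)=\{y\}\}$. By (c), $G\ne D$. If $G$ is not closed in $D$, take $y_n\in G$ with $y_n\to y\in D\setminus G$, and take $x\in E(y)\setminus\{y\}$. The segments $S_n=[y_n,x]$ and $S=[y,x]$ satisfy (4). We may therefore assume that $G$ is closed in $D$.

*Step 1: there are $y\in D\setminus G$ and $z\in D\setminus\{y\}$ such that*

$$[y,z]\cap E(y)=\{y\}.\tag{5}$$

Let $V$ be a component of $D\setminus G$. Since $D$ is convex, $V$ is open in $D$, is polygonally connected and has more than one point.

Suppose that $F$ is rigid on $V$. By Lemma 1, it is rigid on the closure of $V$ in $D$. This closure then misses $G$, so it equals $V$. Hence $V=D$, contrary to (b) and Lemma 2(iii).

Thus $V$ contains a segment $[z,b]$ whose end values are not translates. By Lemma 1(ii), after exchanging the ends if necessary, $z\notin E(b)$. Let $y$ be the point of $[z,b]\cap E(b)$ nearest to $z$. Then $y\in V$ and $y\ne z$. Since $E(y)\subseteq E(b)$, (5) holds.

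*Step 2: two segments.* If $E(y)$ lies on the line through $y$ and $z$, replace $z$ by any point of $D$ off this line. This preserves (5). Since $y\notin G$, we may thus assume that some $x'\in E(y)$ is off the line through $y$ and $z$.

Let $x$ be the point of $[z,x']\cap E(y)$ nearest to $z$. Then $x\ne z$, so $x$ is also off that line, and $x\neq y$. Now (4) holds with $y_n=y$ and

$$S_n=[y,z]\cup\Big[z,\;x+\frac{z-x}{n+1}\Big],\qquad S=[y,z]\cup[z,x].$$

*Step 3: polyhedral maps.* Take $y,z$ as in Step 1 and put $y_n=y$. By Fourier–Motzkin elimination, finite Boolean combinations of half-spaces are preserved under projections. The set $D$ is a projection of the graph of $F$, and

$$E(y)=\{x\in D:\exists v\ \forall b\ (b\in F(y)\Rightarrow b+v\in F(x))\}.$$

Hence $D$ and $E(y)$ are such combinations. Choose $0<\varepsilon\leqslant\|z-y\|$ so small that each of their defining affine functions that is nonzero at $y$ keeps its sign on the closed $\varepsilon$-ball about $y$. For $\|h\|=\varepsilon$, whether $y+th$ belongs to $D$, and whether it belongs to $E(y)$, is then independent of $t\in(0,1]$.

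The set $\Sigma:=\{h:\|h\|=\varepsilon,\ y+h\in D\}$ is the image of the connected set $D\setminus\{y\}$ under $x\mapsto\varepsilon(x-y)/\|x-y\|$. So it is connected. Its subset $\Sigma_0:=\{h\in\Sigma:y+h\in E(y)\}$ is relatively closed, and $\Sigma_0\neq\Sigma$ by (5).

If $\Sigma_0\ne\emptyset$, there are $h_n\in\Sigma\setminus\Sigma_0$ converging to some $h\in\Sigma_0$. Then (4) holds for $S_n=[y,y+h_n]$ and $S=[y,y+h]$.

If $\Sigma_0=\emptyset$, then $y$ is isolated in $E(y)$. Take $x'\in E(y)\setminus\{y\}$, and let $x$ be the point of $([y,x']\cap E(y))\setminus\{y\}$ nearest to $y$. Then (4) holds for $S_n=[y,x+(y-x)/(n+1)]$ and $S=[y,x]$. ∎

For general maps, the second segment cannot be dispensed with. The following example uses the midpoint argument of [13, Proposition 1].

***Example* 2** Let $D=X$ be the Euclidean plane and $F=F_\rho$ with $\rho(x)=\exp(-\|x\|^2)$. Let $S$ be convex, and suppose that $x,y\in S$ satisfy $F^\ell(x)\prec^mF^\ell(y)$. By (2), their midpoint $x'\in S$ satisfies $\rho(x')>\rho(y)$ and $\ell(x')<\ell(y)$. These inequalities persist near $(x',y)$. Hence (U) holds for every tilt whenever the limit set is convex, although $J(F)=\infty$ by Theorem 1.

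***Remark* 4** Theorem 3 cannot in general be strengthened to give a positive distance from $y$ to the solution set. For the map (3), $\operatorname{WEff}(F^\ell,S)$ contains $S\setminus\{a,b\}$. It is therefore dense in every connected $S$ with more than one point.

## 5 Characterization of Stable Objective Maps

So far we have assumed Hausdorff continuity. This leaves open whether $\tau$ could be replaced by a topology unrelated to $H$. The next theorem is a converse to [5, Theorem 6] that assumes no continuity. When $Y$ is finite-dimensional, its hypothesis is just local boundedness.

**Theorem 4** *Let $F:D\rightrightarrows Y$ be such that $\bigcup_nF(x_n)$ is relatively compact whenever $(x_n)$ converges in $D$. The following statements are equivalent.*

(i) *Every tilt of $F$ satisfies* (L) *and* (U) *whenever $S_n\to S$ in $\mathcal C(D)$.*

(ii) *Every tilt of $F$ satisfies* (L) *and* (U) *whenever $S_n\to S$ and all these sets have two points.*

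(iii) *Either $F$ is $\tau$-continuous or $r(F)=0$.*

**Proof** Clearly (i) implies (ii).

Assume (ii). We claim that $I:P_0\to(-\infty,+\infty]$ is continuous. Otherwise, there are $(x_n,y_n)\to(x,y)$ in $P_0$ such that $I(x_n,y_n)\to\alpha\in[-\infty,+\infty]$ and $\alpha\neq I(x,y)$. Choose $\ell$ with $\ell(y-x)$ strictly between $\alpha$ and $I(x,y)$. Put $S_n=\{x_n,y_n\}$ and $S=\{x,y\}$, and apply (1).

- If $I(x,y)<\alpha$, then $y_n\in\operatorname{WEff}(F^\ell,S_n)$ for large $n$, while $y\notin\operatorname{WEff}(F^\ell,S)$. This contradicts (U).
- If $\alpha<I(x,y)$, then $y\in\operatorname{SEff}(F^\ell,S)$, while $\operatorname{Eff}(F^\ell,S_n)\subseteq\{x_n\}$ for large $n$. This contradicts (L).

This proves the claim, so $E\cap P_0=\{I<+\infty\}$ is open in $P_0$. It is also closed in $P_0$, because $I(x_n,y_n)\leqslant H(F(x_n),F(y_n))$ is bounded above along any sequence in $E$ that converges in $P_0$. By Lemma 3, $E\cap P_0$ is empty or equals $P_0$. In the first case $r(F)=0$.

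In the second case $F=A+f$ by Lemma 1(ii). The function

$$\|f(x)-f(y)\|_e=\max\{I(x,y),I(y,x)\}$$

is then continuous on $P_0$. Let $z_n\to z$ in $D$ with $z_n\ne z$. The sequence $(f(z_n))$ is relatively compact by hypothesis. Pass to any convergent subsequence, say $f(z_n)\to q$. For fixed $k$, continuity at $(z,z_k)$ gives

$$\|f(z)-f(z_k)\|_e=\|q-f(z_k)\|_e .$$

Letting $k\to\infty$ yields $q=f(z)$. So $f$ is continuous, and $F$ is $\tau$-continuous by Lemma 2(ii). This proves (iii).

Assume (iii). If $r(F)=0$, every solution set equals the feasible set, and (i) holds. Otherwise $F=A+f$ with $f$ continuous for $\|\cdot\|_e$. If $z_n\to z$, the relatively compact sequence $(f(z_n))$ can have no norm cluster point other than $f(z)$. Hence $f$ is norm continuous. Replacing $F(x)$ by $\{f(x)\}$ changes no solution set for any tilt. Proposition 1(ii) and (iii) now give (i). ∎

For parametric problems, [5, Theorem 17] derives upper semicontinuity and compactness of the weak efficient set from joint $\tau$-continuity in the decision and the parameter. Within the continuous compact-valued maps, the next theorem gives the exact global form of this hypothesis. Apart from trivial problems, $\tau$-continuity is needed in the decision and is not needed in the parameter.

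**Theorem 5** *Let $U$ be a nonempty connected subset of a normed space, and let $F:D\times U\rightrightarrows Y$ be continuous and compact-valued. The map*

$$W_\ell:U\times\mathcal C(D)\rightrightarrows X,\qquad W_\ell(u,S):=\operatorname{WEff}(F_u^\ell,S),$$

*is upper semicontinuous and compact-valued for every $\ell\in X^*$ if and only if one of the following holds:*

(a) *$F(x,u)=A(u)+f(x,u)$, where $A:U\rightrightarrows Y$ is continuous and compact-valued and $f:D\times U\to Y$ is continuous;*

(b) *$r(F_u)=0$ for every $u\in U$.*

**Proof** Suppose that every $W_\ell$ is upper semicontinuous and compact-valued. Then every $W_\ell$ has a closed graph. By Lemma 1(iii), the set

$$\widetilde E:=\{(x,y,u)\in P_0\times U:F(y,u)\text{ fits in }F(x,u)\}$$

is closed in $P_0\times U$. Suppose that $(x_n,y_n,u_n)\notin\widetilde E$ converges in $P_0\times U$ to $(x,y,u)\in\widetilde E$. Then $y_n\in W_\ell(u_n,\{x_n,y_n\})$ for all $\ell$. By (1), however, $y\notin W_\ell(u,\{x,y\})$ for some $\ell$. This contradiction shows that $\widetilde E$ is open.

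Since $P_0\times U$ is connected, either (b) holds or every $F_u$ is rigid. In the latter case, fix $x_0\in D$, put $A(u):=F(x_0,u)$, and define $f$ by $F(x,u)=A(u)+f(x,u)$. Lemma 1(i) and the triangle inequality give

$$\|f(x,u)-f(x',u')\|\leqslant H\big(F(x,u),F(x',u')\big)+H\big(A(u),A(u')\big).$$

Hence (a) holds.

Conversely, under (b) we have $W_\ell(u,S)=S$, and the conclusion is clear. Under (a), the relation $F_u^\ell(x)\prec^mF_u^\ell(y)$ is the open condition $\xi(f(x,u)-f(y,u))<\ell(y-x)$. By Proposition 1(iii), $W_\ell$ has a closed graph. In particular, $W_\ell(u,S)$ is closed in $S$ and hence compact.

If upper semicontinuity failed at $(u,S)$, there would be an open set $V\supseteq W_\ell(u,S)$, a sequence $(u_n,S_n)\to(u,S)$ and points $y_n\in W_\ell(u_n,S_n)\setminus V$. The sequence $(y_n)$ has a cluster point in $S$. This point would belong to $W_\ell(u,S)\setminus V$, which is impossible. ∎

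***Remark* 5** Dimension at least two is necessary in Theorems 4 and 5. On $D=[0,1]$, take $F_\rho$ with $\rho(x)=x$. By (2), the strict relation is "$x>y$ and $\ell(x)<\ell(y)$", which is open. All tilts therefore satisfy (L) and (U), although $F_\rho$ is not rigid and $r(F_\rho)=1$.

***Remark* 6** Alternative (b) already occurs in [5, Example 4]. The triangles used there, for $x,u\in[0,1]$, have horizontal extent $1+x$ and vertical extent $2-x+u(1-x)$. The first is strictly increasing in $x$ and the second is strictly decreasing. For fixed $u$, no value fits in another.

## 6 Conclusion

We examined the stability theorems of [5] on convex domains of dimension at least two, for all compact feasible sets and all linear tilts. Their lower convergence statement extends to every continuous compact-valued objective. For a fixed objective in this class, the upper convergence statement extends beyond $\tau$-continuity only to problems in which every feasible point is a solution. Every remaining objective has a jump of at least $\frac13\min\{r(F),g(D)\}$, and the optimal bound is known exactly for compact planar domains and finite-dimensional balls. We have not determined the best constant in Theorem 1(i) for general normed spaces; it lies between $\frac13$ and $\frac12$. An upper stability theorem for exact solutions of the remaining problems must either restrict the feasible sets or use a hypothesis that tilting can destroy. Examples 1 and 2 show that both options are available.
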